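# NOTE ON MUROTA'S CHARACTERIZATION OF UNIVERSAL PAIRS OF BASES

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short, self-contained proof of K. Murota's theorem on two polymatroids all of whose bases are positive. The theorem identifies the universal pairs of bases with the pairs minimizing an $f$-divergence, for any strictly convex $f$, and with the pairs whose sorted componentwise ratios are lexicographically largest. The proof rests on two observations.

- (1) If the level sets of the ratios are not tight, one small transfer improves the pair under all the criteria at once.
- (2) If they are tight, they are the largest minimizers of set functions that do not depend on the pair.

Six of Murota's seven conditions are proved equivalent as he states them. The seventh, as printed, is necessary but not sufficient. We give a counterexample and prove the equivalence after adding a proportionality requirement.

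## 1. Introduction

N. Megiddo [6] studied maximal flows that treat the sources and the sinks of a network as evenly as possible in the lexicographic sense. S. Fujishige [4] extended the problem to a polymatroid with a fixed weight vector, and K. Murota [7] allowed the weight vector to range over the bases of a second polymatroid. Murota's setting is the following.

Let $E$ be a nonempty finite set and $\mathbf R_+$ the set of positive reals. For $x,y\in\mathbf R_+^E$, let $\omega(x,y)$ list the ratios $x(e)/y(e)$ $(e\in E)$ in nondecreasing order. Such lists are compared lexicographically. Fix a strictly convex function $f:\mathbf R_+\to\mathbf R$, not necessarily smooth, and consider the $f$-divergence [2]

$$D(x,y)=\sum_{e\in E}x(e)\,f\!\left(\frac{y(e)}{x(e)}\right).$$

Two polymatroids on $E$ with base polyhedra $B_1,B_2\subset\mathbf R_+^E$ give rise to two problems.

**Problem M1**: Find $(x,y)\in B_1\times B_2$ with $D(x,y)$ smallest.

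**Problem M2**: Find $(x,y)\in B_1\times B_2$ with $\omega(x,y)$ largest.

Murota showed that the solutions of either problem are exactly the universal pairs of M. Nakamura and M. Iri [8], [9]. His proof treats M2 by induction. It treats M1 by a gradient inequality and a decomposition of the difference of two bases into elementary exchanges. It also quotes the characterization of lexico-optimal bases in [4], the minimax relation for polymatroid intersection [3], and the structure theory of [9].

The closest later work is by T-H. H. Chan and S. Ma [1]. They characterize the solutions of M1 and M2 in the language of a supermodular and a submodular function. They construct a density decomposition recursively, represent bases by distributions on permutations, and modify these distributions by a sorting argument.

This note proves the theorem without these tools. Submodularity is used only once, to see that tight sets are closed under union and intersection. The main saving is that no inequality for $D$ or $\omega$ between a candidate pair and an arbitrary competitor is needed. We show instead that every optimum is a candidate and that all candidates have the same value.

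One implication printed in [7], from its condition (g) to the others, is false (Remark 1). We prove all the other implications, together with a corrected form of this one.

## 2. Result

The notation is mostly that of [7]. We write $x(S)=\sum_{e\in S}x(e)$, $x\wedge y$ for the componentwise minimum, and $\chi_e$ for the unit vector at $e$. A polymatroid $(E,\rho)$ has a nondecreasing submodular rank function $\rho$ with $\rho(\emptyset)=0$. Put

$$P(\rho)=\{x\ge 0\mid x(S)\le\rho(S)\ (\forall S\subseteq E)\},\qquad B(\rho)=\{x\in P(\rho)\mid x(E)=\rho(E)\}.$$

Let $x$ be a positive base, and call $S$ *$x$-tight* if $x(S)=\rho(S)$. If $S$ and $T$ are $x$-tight, so are $S\cup T$ and $S\cap T$, because

$$x(S\cup T)+x(S\cap T)=\rho(S)+\rho(T)\ge\rho(S\cup T)+\rho(S\cap T).$$

Hence there is a smallest $x$-tight set containing $e$, denoted by $\operatorname{dep}(x,e)$. If $e'\in\operatorname{dep}(x,e)$, no $x$-tight set contains $e$ and misses $e'$. Therefore

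$$x+d(\chi_e-\chi_{e'})\in B(\rho)\quad\text{for all small } d>0. \tag{2.1}$$

Now let $(E,\rho_i)$ $(i=1,2)$ be polymatroids, with base polyhedra $B_i$ and dependence functions $\operatorname{dep}_i$. A *pair* means an element $(x,y)$ of $B_1\times B_2$. For $\lambda>0$ the vector $x\wedge\lambda y$ lies in $P(\rho_1)\cap P(\lambda\rho_2)$. The pair is *universal* if, for every $\lambda>0$, this vector maximizes $z(E)$ over $z\in P(\rho_1)\cap P(\lambda\rho_2)$. Put

$$\mu_\lambda(S)=\rho_1(S)+\lambda\rho_2(E-S),$$

let $L_\lambda$ be the family of minimizers of $\mu_\lambda$, and let $L_{\rm all}=\bigcup_{\lambda>0}L_\lambda$. These are the definitions of [7], after dividing by $1-\theta$ and setting $\lambda=(1+\theta)/(1-\theta)$. We partition $E$ into *blocks*, two elements being in the same block if they belong to the same members of $L_{\rm all}$.

For a positive pair $(x,y)$ put $r(e)=x(e)/y(e)$, and write $\{r\le\lambda\}$ for $\{e\in E\mid r(e)\le\lambda\}$, and similarly $\{r<\lambda\}$. Let $c_1<\dots<c_p$ be the values of $r$, and put $S_k=S_k(x,y)=\{r\le c_k\}$ and $S_0=\emptyset$. A set $S$ is *tight for the pair* if

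$$x(S)=\rho_1(S)\quad\text{and}\quad y(E-S)=\rho_2(E-S).$$

Finally, note that $D(x,y)=\sum_e y(e)f^*(r(e))$, where $f^*(t)=tf(1/t)$. The function $f^*$ is also strictly convex. Indeed, for $u=\alpha s+(1-\alpha)t$ with $s\ne t$ and $0<\alpha<1$, apply $f$ to the convex combination $\frac1u=\frac{\alpha s}{u}\cdot\frac1s+\frac{(1-\alpha)t}{u}\cdot\frac1t$ and multiply by $u$.

In the theorem below, (a)–(f) are the conditions of [7], and condition (g) of [7] is the first clause of (g\*). The ingredients of the proof are known. The transfer is the one used in [7] for (d) ⇒ (a). Inequality (2.3) is the easy half of Edmonds' minimax relation [3]; an equivalent form, with equality attained under (b), is Lemma 1.6 of [1]. The uniqueness of the optimal ratios appears in [7] and [1], and reading minimizers off level sets is Fujishige's idea for a single polymatroid [4], [5]. Our contribution is to let the equality case of (2.3) replace the separate sufficiency arguments.

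**Theorem.** Suppose that $B_1,B_2\subset\mathbf R_+^E$ and that $f$ is strictly convex. Then the following conditions on $(x,y)\in B_1\times B_2$ are equivalent.

- (a) For $k=1,\dots,p$, we have $\operatorname{dep}_1(x,e)\subseteq S_k$ for all $e\in S_k$, and $\operatorname{dep}_2(y,e)\subseteq E-S_k$ for all $e\in E-S_k$.
- (b) The sets $S_1,\dots,S_p$ are tight for the pair.
- (c) Each base is lexico-optimal with respect to the other: $x$ maximizes $\omega(\cdot,y)$ on $B_1$, and $y$ maximizes $\omega(\cdot,x)$ on $B_2$.
- (d) $(x,y)$ solves M2.
- (e) $(x,y)$ solves M1.
- (f) $(x,y)$ is universal.
- (g\*) Every member of $L_{\rm all}$ is tight for the pair, and $r$ is constant on each block.

**Proof:**

**(a) ⇔ (b):** A tight set includes the dependence set of each of its elements, by minimality. Conversely, a set with this property is a union of tight sets and so is tight. Apply this to $S_k$ with $x$, and to $E-S_k$ with $y$.

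**Each of (c), (d), (e), (f) ⇒ (a):** Suppose (a) fails. Then there are $e,e'$ and $\lambda$ with $r(e)<\lambda<r(e')$ such that $e'\in\operatorname{dep}_1(x,e)$ or $e\in\operatorname{dep}_2(y,e')$. In the first case replace $x$ by $x+d(\chi_e-\chi_{e'})$. Otherwise replace $y$ by $y+d(\chi_{e'}-\chi_e)$. By (2.1), for small $d>0$ we obtain a pair $(\hat x,\hat y)$. Its ratios $\hat r$ agree with $r$ outside $\{e,e'\}$ and satisfy

$$r(e)<\hat r(e)<\lambda<\hat r(e')<r(e'). \tag{2.2}$$

The new pair is better under every criterion.

- The ratios below $r(e)$ are unchanged and the value $r(e)$ occurs once less, so $\omega(\hat x,\hat y)>\omega(x,y)$. The same argument with the reciprocals and the value $1/r(e')$ gives $\omega(\hat y,\hat x)>\omega(y,x)$. Only one base was changed, so both (c) and (d) fail.

- If $x$ was changed, $D$ changes by $d(\sigma-\sigma')$, where $\sigma$ and $\sigma'$ are the slopes of the chords of $f^*$ over $[r(e),\hat r(e)]$ and $[\hat r(e'),r(e')]$. If $y$ was changed, the same formula holds with the chords of $f$ over $[1/r(e'),1/\hat r(e')]$ and $[1/\hat r(e),1/r(e)]$. In both cases the first interval lies to the left of the second by (2.2). Strict convexity gives $\sigma<\sigma'$, so (e) fails.

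- By (2.2), both before and after the change, $x\wedge\lambda y$ takes its $e$-component from $x$ and its $e'$-component from $\lambda y$. Its total therefore grows by $d$ or by $\lambda d$, so (f) fails.

**(b) ⇒ (f), (g\*):** For all $\lambda>0$ and $S\subseteq E$,

$$(x\wedge\lambda y)(E)\ \le\ x(S)+\lambda y(E-S)\ \le\ \mu_\lambda(S). \tag{2.3}$$

Equality holds on the left exactly when $\{r<\lambda\}\subseteq S\subseteq\{r\le\lambda\}$, and on the right exactly when $S$ is tight for the pair. Under (b), both equalities hold for $S=\{r\le\lambda\}$, which is one of $S_0,\dots,S_p$. Every $z\in P(\rho_1)\cap P(\lambda\rho_2)$ satisfies $z(E)=z(S)+z(E-S)\le\mu_\lambda(S)$, so (f) follows.

It also follows that $\min\mu_\lambda=(x\wedge\lambda y)(E)$, and hence that

$$L_\lambda=\bigl\{S \bigm| S\text{ is tight for the pair and }\{r<\lambda\}\subseteq S\subseteq\{r\le\lambda\}\bigr\}. \tag{2.4}$$

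In particular,

$$\{r\le\lambda\}\text{ is the largest member of }L_\lambda. \tag{2.5}$$

The first clause of (g\*) follows from (2.4), and the second from (2.5).

**(b) ⇒ (c), (d), (e):** The families $L_\lambda$ do not depend on the pair. By (2.5), all pairs satisfying (b) therefore have the same $r$. So they have the same $\omega(x,y)$, the same $c_k$ and $S_k$, and the same

$$D(x,y)=\sum_{k=1}^p\bigl(\rho_1(S_k)-\rho_1(S_{k-1})\bigr)f(1/c_k).$$

The function $D$ and the components of $\omega$ are continuous on the compact set $B_1\times B_2$. Hence M1 has a solution, and so does M2 (maximize the components one after another). We have already shown that these solutions satisfy (b). The common values of $\omega$ and $D$ are thus the optimal ones, which proves (d) and (e).

The first half of (c) follows from (d). The second half follows by interchanging the two polymatroids, which preserves (b) because $S_k(y,x)=E-S_{p-k}(x,y)$.

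**(g\*) ⇒ (b):** Let $(x^\circ,y^\circ)$ be a solution of M1, with ratios $r^\circ$. It satisfies (b), and hence (g\*), (2.4) and (2.5). By (2.4), each $L_\lambda$ is closed under union and intersection, and for $\lambda<\lambda'$ every member of $L_\lambda$ is included in every member of $L_{\lambda'}$. So $L_{\rm all}$ is closed under union and intersection. It contains $\emptyset$ and $E$ by (2.5).

Let $T$ be the block of an element $e$. Let $A$ be the smallest member of $L_{\rm all}$ containing $e$, and $A'$ the largest member missing $e$. Then $T=A-(A\cap A')$, a difference of two nested members. The first clause of (g\*), applied to both pairs, gives $x(S)=x^\circ(S)$ and $y(S)=y^\circ(S)$ for all $S\in L_{\rm all}$, and hence also for $S=T$. The second clause now gives

$$r(e)=\frac{x(T)}{y(T)}=\frac{x^\circ(T)}{y^\circ(T)}=r^\circ(e).$$

Thus each $S_k(x,y)=S_k(x^\circ,y^\circ)$ belongs to $L_{\rm all}$ by (2.5), and so is tight for $(x,y)$. $\square$

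## 3. Remarks

**Remark 1:** Condition (g), as printed in [7], asks only that every member of $L_{\rm all}$ be tight for the pair. This does not imply (f). Let $E=\{1,2\}$ and $\rho_1=\rho_2=\rho$, where $\rho(\{1\})=\rho(\{2\})=2$ and $\rho(E)=3$. The bases are $(t,3-t)$ with $1\le t\le2$, and all are positive. We have

$$\mu_\lambda(\emptyset)=3\lambda,\qquad \mu_\lambda(E)=3,\qquad \mu_\lambda(\{1\})=\mu_\lambda(\{2\})=2+2\lambda>\min(3\lambda,3).$$

So $L_{\rm all}=\{\emptyset,E\}$ and every pair satisfies (g). But the pair $x=(1,2)$, $y=(2,1)$ is not universal, since $(x\wedge y)(E)=2$ while $x\in P(\rho_1)\cap P(\rho_2)$ has $x(E)=3$.

**Remark 2:** The correction loses nothing. If all blocks are singletons, (g\*) is the same as (g). In every other case some pair satisfies (g) without being universal.

To see this, take a block $T$ with $|T|\ge2$, and use the notation of the last step of the proof with $\lambda=r^\circ(e)$. By (2.4) and (2.5), $A$ lies between $\{r^\circ<\lambda\}$ and $\{r^\circ\le\lambda\}$, and hence so does $S=(A-T)\cup\{e\}$. Since $S$ splits a block, it is not in $L_\lambda$. By (2.4) it is therefore not tight for $(x^\circ,y^\circ)$, although $A-T$ and $A$ are. Consequently some $e'\in T-\{e\}$ satisfies $e'\in\operatorname{dep}_1(x^\circ,e)$ or $e\in\operatorname{dep}_2(y^\circ,e')$. The corresponding transfer (2.1) takes place within $T$. It preserves (g) but makes the ratios on $T$ unequal.

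**Remark 3:** Under the positivity assumption, the proof also establishes three facts that [7] takes from the literature. Universal pairs exist, because M1 has a solution. The minimax relation

$$\max\{z(E)\mid z\in P(\rho_1)\cap P(\lambda\rho_2)\}=\min_{S\subseteq E}\mu_\lambda(S)$$

is the equality case of (2.3). The lattice property of $L_{\rm all}$ was obtained from (2.4).
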